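# Using Signed Arrival Curves to Simplify the Delay Bound for Negative Service Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) derives worst-case guarantees from bounds on arrivals and service. Hamscher, Constantin and Schmitt extended its delay bound to non-decreasing service curves that may take negative values, using a minimal arrival curve in addition to the maximal one. In this report, we give a shorter proof of their bound and of its tightness. We join the two arrival curves into one function on the real line. The bound is then the time shift needed to move this function below the service curve, and both the bound and its tightness reduce to a one-line inequality. The bound is proved under the original assumptions. For tightness, we assume finite arrival curves that cannot be improved by the standard closure rules, and a non-zero maximal curve. The original assumptions of right-continuity and of a positive burst are not needed. One of our sample paths also gives the exact worst-case backlog at each time.

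## I. Introduction

Network Calculus (NC) bounds delays and backlogs in systems described by arrival and service curves. It goes back to Cruz [2] and Chang [3], and is presented in the monographs [4], [5].

The classical delay bound requires a non-negative service curve. When cross-traffic is subtracted from a min-plus service curve, however, the result may be negative. Hamscher, Constantin and Schmitt [1] showed how a minimal arrival curve $\underline\alpha$ restores a delay guarantee. For a maximal arrival curve $\overline\alpha$ and a non-decreasing service curve $\xi$ with $\xi(0)\le0$, their main theorem is

$$d(t)\le z(\underline\alpha,\xi)\vee h(\overline\alpha,\xi).$$

Here $h$ is the horizontal deviation, and $z$ is the time at which $\underline\alpha\otimes\xi$ becomes non-negative. They also show tightness under further assumptions. Bouillard [8] has since shown that negative curves can be avoided when the aggregate service curve is sub-additive. We are concerned with the theorem for general $\xi$, and we know of no shorter proof than the one in [1].

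That proof distinguishes two kinds of service curves, transforms nested infima and suprema in ten steps, and uses an auxiliary lemma on non-increasing functions. The tightness proof has two separate computations. They rely on a monotonicity lemma for $z$, an exchange of limits, and an external result on the right-continuity of convolutions.

Our idea is to read the minimal arrival curve as a maximal arrival curve for windows of *negative length*. The terms $z$ and $h$ then describe the two halves of a single condition. If the condition holds, the delay is bounded. If it fails, the point of failure identifies data that can be delayed. The contributions are as follows:

- We prove the delay bound under the assumptions of [1] (Thm. 2). The proof uses one short lemma, which involves no processes, and one line about the processes.
- We obtain tightness from the same lemma, for finite, non-improvable arrival curves with $\overline\alpha\ne0$ (Thm. 4). We need neither continuity nor a burst.
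- Under the same assumptions, we replace one sample path of [1], which can exceed its maximal arrival curve at a jump (Sect. IV-B), by a conforming one.
- For finite, non-improvable arrival curves, the replacement also attains the worst-case backlog at any prescribed time (Thm. 6).

Several ingredients are known. Le Boudec and Thiran [4] express the classical delay bound through a shift of the arrival curve, extended by zero to negative times. We change that extension. The underlying split into a $z$-part and an $h$-part is in [1], and Noroozi and Fidler [7, Eq. (11)] used the same split earlier for the age of information. Writing two-sided bounds as one family of difference constraints is familiar from timed systems [9]. The closure rules for pairs of curves are due to Moy and Altisen [6]. Time-reversed arrivals appear in [4] and in the backlog analysis of [1]; we continue them with minimal arrivals and use them for the delay. No result of these works is assumed in our proofs.

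## II. Background

### A. Mathematical Background

We write $\wedge$ for the minimum, $\vee$ for the maximum, and $[a]^+=a\vee0$. We set $\inf\emptyset=+\infty$. Let $\mathcal F^\uparrow$ be the set of non-decreasing functions $[0,\infty)\to\mathbb R\cup\{+\infty\}$. Its subsets $\mathcal F^\uparrow_0$ and $\mathcal F^\uparrow_{\le0}$ are defined by $f(0)=0$ and $f(0)\le0$, respectively. As in [1], these classes carry no continuity requirement.

The min-plus convolution is

$$f\otimes g(t)=\inf_{0\le s\le t}\{f(t-s)+g(s)\}.$$

If $f,g\in\mathcal F^\uparrow$, then $f\otimes g$ is non-decreasing. Indeed, for $t'\le t$, the term with index $s$ at time $t$ is at least the term with index $s\wedge t'$ at time $t'$.

### B. Network Calculus Background

A flow has finite-valued cumulative arrivals and departures $A,D\in\mathcal F^\uparrow_0$ with $D\le A$. Its *backlog* and *virtual delay* are

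$$q(t)=A(t)-D(t),\qquad d(t)=\inf\{\tau\ge0\mid D(t+\tau)\ge A(t)\}.$$

The functions $\overline\alpha,\underline\alpha\in\mathcal F^\uparrow_0$ are *maximal* and *minimal arrival curves* for $A$ if

$$\underline\alpha(t-u)\le A(t)-A(u)\le\overline\alpha(t-u)\qquad(0\le u\le t).\tag{1}$$

In particular, $\underline\alpha\le A$ is finite. The system offers the *service curve* $\xi$ if $D\ge A\otimes\xi$. We call $(A,D)$ *admissible* if it meets all of these requirements.

For $\xi\in\mathcal F^\uparrow_{\le0}$, we abbreviate

$$z=z(\underline\alpha,\xi)=\inf\{\tau\ge0\mid\underline\alpha\otimes\xi(\tau)\ge0\},\tag{2}$$

$$h=h(\overline\alpha,\xi)=\inf\{\tau\ge0\mid\overline\alpha(x)\le\xi(x+\tau)\text{ for all }x\ge0\}.\tag{3}$$

Eq. (3) agrees with the other usual form, $\sup_{x\ge0}\inf\{\tau\ge0\mid\overline\alpha(x)\le\xi(x+\tau)\}$. A shift that works for all $x$ bounds every inner infimum. Conversely, a shift that exceeds the supremum works for all $x$, since $\xi$ is non-decreasing.

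Arrival curves can sometimes be improved without excluding any process. A window can be split in two, or it can be written as the difference of two longer and shorter windows (see [6] and [5, Thm. 5.1]). We call a finite-valued pair *non-improvable* if neither operation gains anything, that is, if for all $x,y\ge0$,

$$\begin{aligned}
\overline\alpha(x+y)&\le\overline\alpha(x)+\overline\alpha(y), &\qquad \underline\alpha(x+y)&\ge\underline\alpha(x)+\underline\alpha(y),\\
\overline\alpha(x)&\le\overline\alpha(x+y)-\underline\alpha(y), & \underline\alpha(x)&\ge\underline\alpha(x+y)-\overline\alpha(y).
\end{aligned}\tag{4}$$

These are the closure assumptions of the tightness theorem in [1], written out. Finiteness is implicit there: both of its arrival paths are at least $\overline\alpha(0_+)$ for $t>0$, and a sub-additive curve with finite $\overline\alpha(0_+)$ is finite everywhere.

## III. Performance Bounds from a Signed Arrival Curve

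We define the *signed arrival curve* on $\mathbb R$ by

$$\alpha(x)=\begin{cases}\overline\alpha(x),&x\ge0,\\-\underline\alpha(-x),&x\le0.\end{cases}$$

It is non-decreasing, and $\alpha(0)=0$. The two constraints in (1) become one, in which the order of the two times is irrelevant:

$$A(t)\le A(u)+\alpha(t-u)\qquad\text{for all }t,u\ge0.\tag{5}$$

### A. The Delay Bound

We first express $z$ and $h$ in terms of $\alpha$. For a shift $\tau\ge0$, we call a point $s\ge0$ a *violation* if

$$\alpha(s-\tau)>\xi(s).$$

**Lemma 1 (Shift Criterion).** *Let $\xi\in\mathcal F^\uparrow_{\le0}$ and $\tau\ge0$.*

*(a) The interval $[0,\tau]$ contains a violation if $\tau<z$, and none if $\tau>z$.*

*(b) The interval $[\tau,\infty)$ contains a violation if $\tau<h$, and none if $\tau>h$.*

*Proof.* Having no violation in $[0,\tau]$ means that $\underline\alpha(\tau-s)+\xi(s)\ge0$ on this interval, which is the condition in (2). Having none in $[\tau,\infty)$ is the condition in (3), with $x=s-\tau$. Both conditions persist as $\tau$ grows, because $\underline\alpha\otimes\xi$ and $\xi$ are non-decreasing. ∎

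**Theorem 2 (Generalized Delay Bound [1]).** *Let $A$ have maximal and minimal arrival curves $\overline\alpha,\underline\alpha\in\mathcal F^\uparrow_0$, and let the system offer $\xi\in\mathcal F^\uparrow_{\le0}$. Then $d(t)\le z\vee h$ for all $t\ge0$.*

*Proof.* Let $\tau>z\vee h$. By Lem. 1, $\xi(s)\ge\alpha(s-\tau)$ for all $s\ge0$. Together with (5), this gives

$$A\otimes\xi(t+\tau)\ \ge\ \inf_{0\le s\le t+\tau}\{A(t+\tau-s)+\alpha(s-\tau)\}\ \ge\ A(t).\tag{6}$$

Hence $D(t+\tau)\ge A(t)$, and so $d(t)\le\tau$. ∎

For tightness, we need processes that meet (5) with equality. They exist because the four conditions in (4) also merge into one.

**Lemma 3 (Conforming Paths).** *For a finite, non-improvable pair, $\alpha$ is sub-additive on $\mathbb R$. Consequently, $\overline\alpha$ and the functions*

$$A_T(u)=\alpha(T)-\alpha(T-u)\qquad(u\ge0),$$

*for every $T\ge0$, are arrival processes satisfying (5). If $A$ is any of them and $\xi\in\mathcal F^\uparrow_{\le0}$, then $(A,[A\otimes\xi]^+)$ is admissible.*

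*Proof.* The conditions (4) state that $\alpha(p+p')\le\alpha(p)+\alpha(p')$ for

$$(p,p')=(x,y),\quad(-x,-y),\quad(x+y,-y),\quad(-x-y,y).$$

Up to order, these are all pairs of real numbers. Thus both $\alpha(t)-\alpha(u)$ and $\alpha(T-u)-\alpha(T-t)$ are at most $\alpha(t-u)$. This is (5) for $\overline\alpha$ and for $A_T$. These functions are non-decreasing and vanish at $0$. Finally, $[A\otimes\xi]^+$ is non-decreasing, and it lies between $0$ and $A$ because $A\otimes\xi\le A+\xi(0)\le A$. ∎

The process $A_T$ follows the maximal curve in reverse up to time $T$, and the minimal curve afterwards.

**Theorem 4 (Tightness of the Delay Bound).** *Let $\overline\alpha,\underline\alpha\in\mathcal F^\uparrow_0$ be finite and non-improvable, with $\overline\alpha\ne0$, and let $\xi\in\mathcal F^\uparrow_{\le0}$. Then a single admissible pair, with $D=[A\otimes\xi]^+$, has worst-case delay $z\vee h$:*

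*(i) If $h>z$, then $A=\overline\alpha$ gives $\sup_t d(t)=h$.*

*(ii) If $h\le z$, then $A=A_T$ gives $d(T)=z$, for every $T>0$.*

*Proof.* By Lem. 3 and Thm. 2, only the lower bounds remain. Note that $\overline\alpha(t)>0$ for $t>0$, since otherwise $\overline\alpha(nt)\le n\overline\alpha(t)=0$ for all $n\in\mathbb N$.

Let $s$ be a violation for the shift $\tau$. Suppose that $t,u\ge0$ satisfy $t-u=s-\tau$, that they give equality in (5), and that $A(t)>0$. Then

$$A\otimes\xi(t+\tau)\ \le\ A(u)+\xi(s)\ <\ A(u)+\alpha(s-\tau)\ =\ A(t).\tag{7}$$

Since $A(t)>0$, we also have $D(t+\tau)<A(t)$, and therefore $d(t)\ge\tau$. It remains to choose $t$ and $u$.

(i) For $z<\tau<h$, Lem. 1 gives a violation $s>\tau$. Take $t=s-\tau$ and $u=0$.

(ii) For $0\le\tau<z$, Lem. 1 gives a violation $s\le\tau$. Take $t=T$ and $u=T+\tau-s$.

In both cases, equality in (5) holds by the definition of $A$, and $A(t)=\overline\alpha(t)>0$. Letting $\tau$ increase to $z\vee h$ completes the proof. ∎

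The assumption $\overline\alpha\ne0$ only excludes the flow that sends nothing.

Part (i) uses the same path as [1]. For part (ii), [1] uses an initial burst followed by minimal arrivals. Thm. 4 does not need this path, but we derive its delay as well, so as to cover the original statement in full.

**Corollary 5 (The Burst Path of [1]).** *Under the assumptions of Thm. 4, let $h\le z$ and $b=\overline\alpha(0_+)>0$. Set*

$$A(t)=\underline\alpha(t)+b\,\mathbf 1_{\{t>0\}},\qquad D(t)=\big[\underline\alpha\otimes\xi(t)+b\,\mathbf 1_{\{t>0\}}\big]^+.$$

*Then $z-t\le d(t)\le z$ for all $t>0$. In particular, $\sup_t d(t)=d(0_+)=z$.*

*Proof.* Let $t>0$. If $t+\tau<z$, then $\underline\alpha\otimes\xi(t+\tau)<0$, so $D(t+\tau)<b\le A(t)$. If $\tau>z$, we apply (6) to the process $A_0=\underline\alpha$ and add $b$, which gives $D(t+\tau)\ge A(t)$. ∎

### B. The Backlog Bound

The backlog bound of [1] is $v\wedge\sup_s\overline\alpha(s)$, where $v=\sup_{s\ge0}\{\overline\alpha(s)-\xi(s)\}$. Its tightness is shown there in three cases, two of which use reversed arrivals. If the reversal time is left free, one computation suffices.

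**Theorem 6 (Worst-Case Backlog).** *Let $\overline\alpha\in\mathcal F^\uparrow_0$ be finite, $\xi\in\mathcal F^\uparrow_{\le0}$ and $T\ge0$. Every admissible pair satisfies*

$$q(T)\le Q(T):=\overline\alpha(T)\wedge\sup_{0\le s\le T}\{\overline\alpha(s)-\xi(s)\}.$$

*If the arrival curves are non-improvable, then $(A_T,[A_T\otimes\xi]^+)$ attains equality.*

*Proof.* We have

$$\begin{aligned}
q(T)&\le A(T)-[A\otimes\xi(T)]^+\\
&=A(T)\wedge\sup_{0\le s\le T}\{A(T)-A(T-s)-\xi(s)\}\ \le\ Q(T).
\end{aligned}$$

For the stated pair, both inequalities are equalities, since $A_T(T)-A_T(T-s)=\overline\alpha(s)$. ∎

As $T\to\infty$, $Q(T)$ increases to $v\wedge\sup_s\overline\alpha(s)$. If no minimal arrival curve is given, we take $\underline\alpha=0$. Then (4) only asks that $\overline\alpha$ be sub-additive.

## IV. Patterns of Application

We illustrate the results on two common traffic models. Tightness refers to the given curves. A particular network may admit a better residual service curve, as in [8].

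### A. Token-Bucket Flows

Let $\overline\alpha(t)=b+rt$ for $t>0$, and let

$$\underline\alpha(t)=\underline r\,[t-L]^+,\qquad \xi(t)=R\,[t-\theta]^+-B,$$

where $b,B>0$, $L,\theta\ge0$ and $0<\underline r\le r\le R$.

The first line of (4) holds because $\overline\alpha$ is concave and $\underline\alpha$ is convex. The second holds because $\underline r\le r$. Since $\underline\alpha\otimes\xi(t)=\underline r\,[t-L-\theta]^+-B$, Thm. 4 shows that the worst-case delay is

$$\Big(\theta+L+\frac B{\underline r}\Big)\vee\Big(\theta+\frac{B+b}R\Big).$$

Bounds of this form appear in [1] and [8]. When the first term dominates, it is attained by $A_T$. This flow sends at rate $r$, emits its burst at time $T$, pauses for a duration $L$, and then continues at rate $\underline r$.

### B. Periodic Flows

A source that sends one unit per period has $\overline\alpha(t)=\lceil t\rceil$ and $\underline\alpha(t)=\lfloor t\rfloor$. Its signed curve is $\alpha(x)=\lceil x\rceil$ on all of $\mathbb R$. This function is sub-additive, so (4) holds.

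Take $\xi(t)=2t-2$. Then $h=3/2$, because $\lceil x\rceil\le2x+1$ for $x\ge0$, with equality in the limit $x\downarrow0$. The shift $\tau=5/2$ has no violation, whereas for $2<\tau<5/2$ every $s\in(\tau-2,1/2)$ is one. Hence $z=5/2$, and the conforming process $A_1(u)=\lfloor u\rfloor$ has $d(1)=5/2$.

This example meets all assumptions of the tightness theorem in [1]. Yet the burst path of Cor. 5 has $A(1)=2>\overline\alpha(1)$. So, contrary to a claim in the original proof, that path does not always conform to the maximal arrival curve. The conclusion that the bound is tight remains true, by Thm. 4.

## V. Conclusion

In this report, we reproved the delay bound of Hamscher, Constantin and Schmitt by joining the two arrival curves into one signed curve. Lem. 1 identifies $z\vee h$ as the shift at which this curve moves below the service curve. Above that shift, inequality (6) bounds the delay. Below it, inequality (7) exhibits delayed data, provided the arrival curves are finite and non-improvable and the maximal curve is non-zero. Neither step requires continuity or a positive burst.
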